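# Auditing Causal Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor who sees a variable receive zero credit in every individual's explanation will conclude that it caused nobody's outcome. We ask when this conclusion is valid for methods that obey the admissibility, effect scaling, and normality desiderata of Lee, Plečko, and Bareinboim, with the causal model fully known. We call the smallest number of methods needed to justify it the *audit number* of the variable. For continuous methods that change sign with the outcome, we determine this number on every causal diagram: it is always $1$, $2$, or $\infty$. It is $1$ exactly when a *bottleneck criterion* holds, and counterfactual Shapley values then satisfy a sharp lower bound. On every other diagram, each such method can give zero credit to everyone for a variable that is a but-for cause for nearly everyone. Two methods suffice if the variable is unconfounded, and no finite number suffices otherwise. We also show that no continuous method satisfies all four of the original desiderata.

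## 1 Introduction

Explanations are issued to individuals, but they are often read in aggregate. A scientist discards features whose attributions vanish across a dataset, and a regulator checks that a protected attribute never receives credit. Both assume that a cause will appear in *somebody's* explanation.

Lee, Plečko, and Bareinboim [1] give a framework in which this assumption can be examined. They state four desiderata, show that observational and interventional data cannot meet them, and introduce counterfactual Shapley values ($L_3$ SVs), which use the full structural causal model (SCM) [2]. These values satisfy three of the desiderata in every model. The remaining one, *power*, asks that but-for causes receive nonzero credit, and it holds outside a measure-zero set of parameters. However, the designer of a decision rule is free to pick a point in that set. This raises two questions: (1) On which diagrams can a cause be hidden from every individual at once? and (2) Could a different method prevent it?

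**Example 1.1** (Prize draw)**.** A fair coin $X\in\{-1,1\}$ decides whether Carol wins or loses a dollar. Her branch code $Z$, an independent fair sign, is copied to a second register $W=Z$, and her payout is computed as $Y=X(6ZW-5)$. The registers always agree, so $Y=X$. With explanatory variables $\{X,Z\}$, the $L_3$ SV of the coin is its value $x$. □

**Example 1.2** (A longer report)**.** Keep the model, but explain in terms of $\{X,Z,W\}$. The coin contributes $x$ to the coalitions $\varnothing,\{Z\},\{Z,W\}$, whose Shapley weights sum to $5/6$. It contributes $-5x$ to $\{W\}$, whose weight is $1/6$. The coin is randomized, has no mediators, and determines every payout, yet it receives zero credit from every customer. □

Earlier work on hidden causes is of two kinds. The first studies particular methods. SHAP [3] can be manipulated through inputs that never occur in the data [4, 5]. It can vanish on the whole data support for a relevant feature, though not on the product of the marginal supports [6]. Causal and counterfactual Shapley values can also cancel ([7]; [1, Ex. A.13]). The second kind proves impossibility results for classes of methods, but these concern local model behavior [8] or recourse [9] and involve no causal diagram. To our knowledge, no prior result says which diagrams allow a cause to be hidden from a whole population. See App. B for further discussion.

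We answer both questions through three contributions.

1. **Trichotomy (Sec. 2):** We define the audit number and determine it for every diagram, including those with latent confounding, and for every set of explanatory variables (Thm. 2.5).
2. **Guarantee (Sec. 3):** Under the bottleneck criterion, we give a closed form for $L_3$ SVs and sharp bounds on their covariance with the outcome (Thm. 3.1).
3. **Impossibility (Sec. 4):** Outside the criterion, we use the Borsuk–Ulam and Brouwer theorems to hide a cause from arbitrary, possibly nonlinear, regular methods (Thms. 4.1 and 4.2).

Sec. 5 examines the regularity assumptions. Complete proofs are in App. A.

**Preliminaries.** A causal diagram $\mathcal G$ is a finite directed acyclic graph on endogenous variables $\mathbf V$ and exogenous roots $\mathbf U$. Each $V\in\mathbf V$ has a private exogenous parent $U_V$, and shared exogenous parents represent latent confounding. A *model on $\mathcal G$* makes the exogenous variables independent and gives each $V$ a function $f_V$ of its parents, which may ignore some of them. A *unit* $\mathbf u$ is a value of $\mathbf U$, and $Y_{\mathbf s}(\mathbf u)$ is its outcome under the intervention $\mathbf S=\mathbf s$.

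We fix a real-valued outcome $Y$, a set $\mathbf X\subseteq\mathbf V\setminus\{Y\}$ of $n$ explanatory variables, and a variable $X\in\mathbf X$ with a directed path to $Y$. Throughout, $\mathbf u'\sim P(\mathbf U)$ is an independent baseline unit, and the outcomes $Y_{\mathbf S(\mathbf u')}(\mathbf u)$ are assumed square integrable. We say $X$ is a *but-for cause at $\mathbf u$* if $Y_{X(\mathbf u')}(\mathbf u)\ne Y(\mathbf u)$ with positive probability over $\mathbf u'$.

## 2 Framework

We first recall the desiderata and specify the methods we consider (Sec. 2.1). We then define the audit number and state the main theorem (Sec. 2.2).

### 2.1 Desiderata

An *explanatory variable attribution* (EVA) takes an SCM and evidence $\mathbf E=\mathbf e$, and returns a real number $\phi_X(\mathbf e)$ for each explanatory variable. Unless stated otherwise, $\mathbf E$ is any fixed set with $\mathbf X\cup\{Y\}\subseteq\mathbf E\subseteq\mathbf V$. For $\mathbf S\subseteq\mathbf X\setminus\{X\}$, the *functional dependence* of $Y$ on $X$ is

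$$c_{\mathbf S}(\mathbf u,\mathbf u')=Y_{\mathbf S(\mathbf u')}(\mathbf u)-Y_{\mathbf S(\mathbf u'),X(\mathbf u')}(\mathbf u).\tag{1}$$

The triple $(\mathbf S,\mathbf S(\mathbf u'),X(\mathbf u'))$ is a *baseline*, and $P_B$ is its law when $\mathbf S$ is uniform.

**Definition 2.1** (Desiderata [1, Def. 2.4])**.** Let $\mathbf u\sim P(\mathbf U\mid\mathbf e)$. In $D_3$ and $D_4$, the models $\mathcal M,\mathcal M'$ share their variables and this posterior.

- $D_1$ **(Admissibility):** If $c=0$ almost surely, then $\phi_X=0$.
- $D_2$ **(Power):** If $c_\varnothing\neq0$ with positive probability, then $\phi_X\ne0$.
- $D_3$ **(Effect scaling):** If the baseline laws agree, $c^{\mathcal M}\ge c^{\mathcal M'}$, and the laws of $c_\varnothing$ differ, then $\phi_X^{\mathcal M}>\phi_X^{\mathcal M'}$.
- $D_4$ **(Normality):** If $c^{\mathcal M}=c^{\mathcal M'}$, and the signed measure $P_+=\operatorname{sign}(c)P_B$ is everywhere at least as large in $\mathcal M$ as in $\mathcal M'$ without being identical, then $\phi_X^{\mathcal M}>\phi_X^{\mathcal M'}$. □

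With Shapley weights $w_{\mathbf S}=|\mathbf S|!\,(n-|\mathbf S|-1)!/n!$, the $L_3$ SV is [1, Def. 3.2, Lem. A.9]

$$\phi_X^{L_3}(\mathbf e)=\sum_{\mathbf S\subseteq\mathbf X\setminus\{X\}}w_{\mathbf S}\,\mathbb E\big[c_{\mathbf S}(\mathbf u,\mathbf u')\mid \mathbf E(\mathbf u)=\mathbf e\big].\tag{2}$$

We add two conditions: a small change to the outcome's equation changes the credit only slightly, and negating the outcome negates the credit. We impose them only on models where the evidence identifies the unit.

Call a model *transparent* if all variables other than $Y$ have finite domains, no equation reads $Y$, every unit has positive probability, and $\mathbf X(\mathbf u)$ determines $\mathbf u$. Holding the rest of such a model fixed, $f=f_Y$ ranges over a Euclidean space. Write $\phi_X(f,\mathbf u)$ for the attribution at evidence $\mathbf E(\mathbf u)$.

**Definition 2.2** (Regular EVA)**.** An EVA is *continuous* if each map $f\mapsto\phi_X(f,\mathbf u)$ is continuous, and *odd* if $\phi_X(-f,\mathbf u)=-\phi_X(f,\mathbf u)$. It is *regular* if it is continuous, odd, and satisfies $D_1$, $D_3$, and $D_4$. □

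$L_3$ SVs are regular (Lem. A.1). In general, a regular EVA need not be linear, efficient, or symmetric in the variables, and it may use the entire SCM.

### 2.2 The Audit Number

**Definition 2.3** (Audit Number)**.** In a given model, $X$ is *silent* for $\phi$ if $\phi_X(\mathbf E(\mathbf u))=0$ for almost every $\mathbf u$. A family of EVAs *audits* $X$ if, in every model on $\mathcal G$ where $X$ is silent for all its members, $X$ is a but-for cause with probability zero. The *audit number* of $X$ is the least size of a family of regular EVAs that audits $X$, or $\infty$ if no finite family does. □

Auditing is much weaker than $D_2$. Power requires that each affected individual be told of the cause, while auditing requires only that some part of the population be told.

Call a directed path from an exogenous variable to $Y$ a *route*. Let $\mathbf N(W)$ be the set of exogenous variables with a route through $W$, and let $\mathbf N(\mathbf S)=\bigcup_{W\in\mathbf S}\mathbf N(W)$.

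**Definition 2.4** (Bottleneck Criterion)**.** An endogenous variable $W$ *splits* $U\in\mathbf U$ if one route from $U$ contains $W$ and another does not. It is *confounded* if it splits some $U$. It is a *bottleneck* for $X$ if $W\ne X$ and $W$ lies on every directed path from $X$ to $Y$. The *bottleneck criterion* holds for $X$ if every confounded variable in $\mathbf X$ is a bottleneck for $X$. □

For an ancestor of $Y$, being confounded means having an open back-door path to $Y$. Since $X$ is not its own bottleneck, the criterion requires $X$ to be unconfounded. It can be checked by graph search.

**Theorem 2.5** (Audit Trichotomy)**.** *The audit number of $X$ is*

$$\begin{cases}1&\text{if the bottleneck criterion holds,}\\ 2&\text{if it fails and }X\text{ is unconfounded,}\\ \infty&\text{if }X\text{ is confounded.}\end{cases}$$

*In the first case, $L_3$ SVs audit $X$.* □

*Proof.* The upper bounds are Thm. 3.1 and Cor. 3.2. The lower bounds are Thms. 4.1 and 4.2. □

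Thus $L_3$ SVs are optimal: they audit a variable whenever any single regular method does. Table 1 illustrates the theorem. In the Color MNIST diagram of [1], for instance, hue has audit number $2$ and the digit has audit number $\infty$.

Table 1: Audit numbers on small diagrams. The symbol $\leftrightarrow$ denotes a shared exogenous parent.

| Diagram | $\mathbf X$ | Audit number of $X$ |
|---|---|---|
| $X\to Y,\ Z\to Y,\ Z\to W\to Y$ (Ex. 1.1) | $X,Z$ | $1$ |
| The same diagram (Ex. 1.2) | $X,Z,W$ | $2$ |
| $X\to W\to Y,\ W\leftrightarrow Y$ | $X,W$ | $1$ |
| $X\to W\to Y,\ X\to Y$ | $X,W$ | $2$ |
| $Z\to X\to Y,\ Z\to Y$ | $X,Z$ | $\infty$ |

## 3 Auditing with Counterfactual Shapley Values

We now show that the criterion rules out cancellation quantitatively. We measure the strength of $X$ by

$$\tau_X=\tfrac12\,\mathbb E\big[(Y(\mathbf u)-Y_{X(\mathbf u')}(\mathbf u))^2\big],\tag{3}$$

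which is positive exactly when $X$ is a but-for cause with positive probability.

We use the Hoeffding decomposition [10], $Y(\mathbf u)=\sum_{\mathbf A\subseteq\mathbf U}Y^{\mathbf A}(\mathbf u_{\mathbf A})$. Its terms are pairwise orthogonal, and integrating out a set $\mathbf B$ of coordinates deletes exactly the terms with $\mathbf A\cap\mathbf B\ne\varnothing$. Let $d(\mathbf A)$ count the variables $W\in\mathbf X$ with $\mathbf A\cap\mathbf N(W)\neq\varnothing$.

**Theorem 3.1** (Population Power)**.** *Suppose the bottleneck criterion holds for $X$. Let $k$ be the number of explanatory ancestors of $Y$, and $m$ the number of explanatory variables on directed paths from $X$ to $Y$, including $X$. For every model on $\mathcal G$ and every evidence set containing $Y$,*

$$\phi_X^{L_3}(\mathbf e)=\sum_{\mathbf A:\ \mathbf A\cap\mathbf N(X)\ne\varnothing}\frac{\mathbb E[Y^{\mathbf A}\mid\mathbf e]}{d(\mathbf A)},\tag{4}$$

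$$\frac{\tau_X}{k}\ \le\ \operatorname{Cov}\big(Y,\phi_X^{L_3}(\mathbf E)\big)\ \le\ \frac{\tau_X}{m}.\tag{5}$$

*On every such diagram, each bound is attained with $\tau_X>0$. In particular, $L_3$ SVs audit $X$.* □

*Proof sketch.* Giving unconfounded variables their baseline values is the same as redrawing their exogenous ancestors, which acts on $Y$ as an orthogonal projection. Every other coalition contains a bottleneck, so $X$ contributes nothing to it. See Sec. A.2. □

Eq. (4) says that each interaction among the exogenous variables is divided by the number of explanatory variables downstream of it. The lower bound in (5) holds even when the evidence is the outcome alone. When the criterion fails because of variables other than $X$, a second method restores the guarantee.

**Corollary 3.2** (Two Methods)**.** *The EVA $\psi_X(\mathbf e)=\phi_X^{L_3}(\mathbf e)+\mathbb E[c_\varnothing\mid\mathbf e]$ is regular. If $X$ is unconfounded, then $\operatorname{Cov}(Y,\psi_X-\phi_X^{L_3})=\tau_X$, so the pair audits $X$.* □

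*Proof.* Regularity follows from Lem. A.1. The difference $\psi_X-\phi_X^{L_3}$ is the $L_3$ SV for the explanatory set $\{X\}$. The criterion holds for that set, so (5) applies with $k=m=1$. □

## 4 Silent Causes

For a linear method, hiding a cause means solving a linear system. For a general method it means solving one unknown nonlinear equation per individual, and the equations are coupled, since one individual's baseline is another's actual value. We obtain solutions topologically.

**Theorem 4.1** (Confounded Causes)**.** *Suppose $X$ is confounded. For any continuous odd EVAs $\phi^1,\dots,\phi^\ell$ and any $\delta>0$, there is a transparent model on $\mathcal G$ in which $X$ is silent for every $\phi^i$ and is a but-for cause with probability at least $1-\delta$.* □

*Proof sketch.* A confounder with $K$ values yields $K$ individuals but $K(K-1)$ purely counterfactual outcomes. For large $K$, these outnumber the $\ell K$ attributions, and the Borsuk–Ulam theorem gives a common zero. See Sec. A.4. □

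This result uses none of the desiderata. Agreement among any finite number of continuous odd methods therefore cannot certify that a confounded variable is a non-cause.

For unconfounded $X$, the desiderata are essential, because $\mathbb E[c_\varnothing\mid\mathbf e]$ is continuous, odd, and audits $X$. Normality obliges a method to respond to the other coalitions too, and a designer can exploit that response.

**Theorem 4.2** (Unconfounded Causes)**.** *Let $X$ be unconfounded, and let $\phi$ be a continuous EVA satisfying $D_1$ and $D_4$. Suppose the criterion fails, so that some $W\in\mathbf X\setminus\{X\}$ that is not a bottleneck splits some $U\in\mathbf U$.*

*(a) If $U\in\mathbf N(X)$, there is a transparent model on $\mathcal G$ in which $X$ is silent for $\phi$ and is a but-for cause at every unit.*

*(b) If $U\notin\mathbf N(X)$ and $\phi$ is odd, then for every $\delta>0$ there is a transparent model on $\mathcal G$ in which $X$ is silent for $\phi$ and is a but-for cause with probability at least $1-\delta$.* □

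*Proof sketch.* Together, $D_1$ and $D_4$ fix the sign of $\phi_X$ at any unit whose functional dependence has one sign. We parameterize the outcomes that never actually occur so that such a unit exists at every boundary parameter. We then add a small but-for effect and apply Brouwer's theorem for (a), or the Borsuk–Ulam theorem for (b). See Sec. A.5. □

These models contain exact copies of variables. For $L_3$ SVs, approximate silence survives noise. Take one of the models, and independently replace each endogenous variable other than $Y$ by a uniform value with probability $\eta$. These variables then have full joint support. Functional dependence is bounded, and it is unchanged unless $\mathbf u$ or $\mathbf u'$ contains a replacement. Hence $\mathbb E|\phi_X^{L_3}|=O(\eta)$, while $\tau_X$ tends to a positive limit. So the lower bound in (5), with any positive constant, requires the criterion even among full-support models.

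## 5 The Role of Regularity

Without oddness, a method can reward the size of an effect regardless of its direction. For unconfounded variables, we determine exactly when this helps.

**Theorem 5.1** (Auditing without Oddness)**.** *Let $X$ be unconfounded. Some continuous EVA satisfying $D_1$, $D_3$, and $D_4$ audits $X$ if and only if no explanatory variable splits a member of $\mathbf N(X)$.* □

*Proof sketch.* Necessity is Thm. 4.2(a). Under the stated condition, each $c_{\mathbf S}$ has population mean zero, so replacing $c$ by $c+|c|/2$ in (2) gives a method with positive mean whenever $\tau_X>0$. See Sec. A.6. □

A method that is not odd can thus audit the coin of Ex. 1.2. In the standard Markovian setting, however, dropping oddness does not enlarge the class of diagrams on which every variable can be audited.

**Corollary 5.2** (Only Trees)**.** *Suppose no exogenous variable is shared and $\mathbf X$ is the set of all endogenous proper ancestors of $Y$. Some continuous EVA satisfying $D_1$, $D_3$, and $D_4$ audits every variable in $\mathbf X$ if and only if each has exactly one directed path to $Y$. In particular, no continuous EVA satisfies $D_{1:4}$ on all SCMs.* □

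Continuity cannot be dropped. Add $1$ to $\phi_X^{L_3}$ whenever $\phi_X^{L_3}\ge0$ and $c$ is not almost surely zero. The resulting EVA satisfies $D_1$ and $D_2$. It preserves every strict inequality between $L_3$ SVs, so it also satisfies $D_3$ and $D_4$. The extended value of [1, Def. A.16] avoids the impossibility in a different way, by reporting a mean together with a variance. Cor. 5.2 shows that no single continuous number can replace this pair.

## 6 Conclusions

We asked when zero credit for every individual shows that a variable is not a cause. The diagram and the choice of explanatory variables decide the answer: one regular method suffices, or two are needed, or no finite number is enough. The cancellation exception for $L_3$ SVs is therefore shared by every regular method, on exactly the same diagrams, and full knowledge of the SCM does not remove it.

**Limitations.** Our impossibility results are worst-case statements about real-valued outcomes. In Thm. 4.2, the hidden effect may be small relative to outcomes that occur only counterfactually. We do not determine the audit number when outcomes must be binary or when models must have full support. We also leave open which confounded variables can be audited by a single method that is not odd.

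# Appendix

## A Proofs

**Notation:** For $\mathbf A\subseteq\mathbf U$, let $\mathbf u[\mathbf A]$ be the unit that agrees with $\mathbf u'$ on $\mathbf A$ and with $\mathbf u$ elsewhere. We use two elementary properties of SCMs.

- *Consistency:* Setting variables to the values they would take anyway changes nothing.
- *Exclusion:* $Y_{\mathbf s}(\mathbf u)$ does not depend on an exogenous variable all of whose routes meet $\mathbf S$. It is also unaffected by interventions on non-ancestors of $Y$.

We also use two classical theorems [11].

- *Brouwer:* A continuous map from a closed cube to itself has a fixed point.
- *Borsuk–Ulam:* If $a>b$, a continuous odd map from the unit sphere of $\mathbb R^a$ to $\mathbb R^b$ has a zero. By radial projection, this holds for the unit sphere of any norm.

### A.1 Monotone Averages

**Lemma A.1.** *Let $h:\mathbb R\to\mathbb R$ be Lipschitz and strictly increasing with $h(0)=0$, and let $\lambda_{\mathbf S}>0$ be fixed weights. The EVA $\sum_{\mathbf S}\lambda_{\mathbf S}\mathbb E[h(c_{\mathbf S})\mid\mathbf e]$ is continuous and satisfies $D_1$, $D_3$, and $D_4$. It is odd if $h$ is.* □

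*Proof.* The argument follows [1, Sec. D.5]. In a transparent model the posterior is a point mass and $c$ is linear in $f_Y$, which gives continuity and oddness. $D_1$ holds because $h(0)=0$.

Under the premise of $D_3$, both attributions are integrals against the same measure. We have $h(c^{\mathcal M})\ge h(c^{\mathcal M'})$, and the inequality is strict with positive probability because the laws of $c_\varnothing$ differ.

Under the premise of $D_4$, the difference of the attributions is

$$2^{n-1}\,\mathbb E_{\mathbf u\mid\mathbf e}\int\lambda_{\mathbf S}\,|h(c)|\;d\big(P_+^{\mathcal M}-P_+^{\mathcal M'}\big).$$

This measure is nonnegative, is concentrated on $\{c\ne0\}$, and is nonzero with positive posterior probability. Hence the difference is positive. □

### A.2 Proof of Population Power

**Lemma A.2.** *If every variable in $\mathbf S\subseteq\mathbf X$ is unconfounded, then $Y_{\mathbf S(\mathbf u')}(\mathbf u)=Y(\mathbf u[\mathbf N(\mathbf S)])$.* □

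*Proof.* By exclusion, we may assume that $\mathbf S$ consists of ancestors of $Y$. Then $\mathbf N(\mathbf S)$ contains every exogenous ancestor of $\mathbf S$, so $\tilde{\mathbf u}=\mathbf u[\mathbf N(\mathbf S)]$ satisfies $\mathbf S(\tilde{\mathbf u})=\mathbf S(\mathbf u')$. Consistency gives $Y(\tilde{\mathbf u})=Y_{\mathbf S(\mathbf u')}(\tilde{\mathbf u})$. No member of $\mathbf S$ splits an exogenous variable, so every route from $\mathbf N(\mathbf S)$ meets $\mathbf S$. Exclusion then gives $Y_{\mathbf S(\mathbf u')}(\tilde{\mathbf u})=Y_{\mathbf S(\mathbf u')}(\mathbf u)$. □

*Proof of Thm. 3.1.*

**Step 1: One coalition.** We claim that for every $\mathbf S\subseteq\mathbf X\setminus\{X\}$,

$$\mathbb E_{\mathbf u'}\,c_{\mathbf S}(\mathbf u,\mathbf u')=\sum_{\substack{\mathbf A\cap\mathbf N(X)\ne\varnothing\\ \mathbf A\cap\mathbf N(\mathbf S)=\varnothing}}Y^{\mathbf A}(\mathbf u_{\mathbf A}).\tag{6}$$

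Suppose $\mathbf S$ contains a bottleneck $W$. Fixing $W$ cuts every directed path from $X$ to $Y$, so $c_{\mathbf S}=0$. Also $\mathbf N(X)\subseteq\mathbf N(W)$, so the sum is empty.

Otherwise, the criterion makes every variable in $\mathbf S\cup\{X\}$ unconfounded. By Lem. A.2, averaging the two terms of (1) over $\mathbf u'$ integrates out $\mathbf N(\mathbf S)$ and $\mathbf N(\mathbf S)\cup\mathbf N(X)$, respectively. Their difference is (6).

**Step 2: Aggregation.** The weight $w_{\mathbf S}$ is the probability that $\mathbf S$ is the set of predecessors of $X$ in a uniform ordering of $\mathbf X$. Fix $\mathbf A$ meeting $\mathbf N(X)$. Then $\mathbf A\cap\mathbf N(\mathbf S)=\varnothing$ exactly when $X$ comes first among the $d(\mathbf A)$ variables $W$ with $\mathbf A\cap\mathbf N(W)\ne\varnothing$. This has probability $1/d(\mathbf A)$. Taking the weighted sum of (6) and conditioning on $\mathbf e$ gives (4).

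**Step 3: Bounds.** The attribution in (4) has mean zero. Since $Y\in\mathbf E$, the tower property and orthogonality give

$$\operatorname{Cov}\big(Y,\phi_X^{L_3}\big)=\sum_{\mathbf A\cap\mathbf N(X)\ne\varnothing}\frac{\mathbb E[(Y^{\mathbf A})^2]}{d(\mathbf A)}.$$

By Lem. A.2, $Y_{X(\mathbf u')}(\mathbf u)=Y(\mathbf u[\mathbf N(X)])$, which has the same law as $Y$. Therefore

$$\tau_X=\mathbb E[Y^2]-\mathbb E\big[Y(\mathbf u)\,Y(\mathbf u[\mathbf N(X)])\big]=\sum_{\mathbf A\cap\mathbf N(X)\ne\varnothing}\mathbb E[(Y^{\mathbf A})^2].$$

Only ancestors of $Y$ count toward $d(\mathbf A)$. Every $W$ on a directed path from $X$ to $Y$ has $\mathbf N(X)\subseteq\mathbf N(W)$. Hence $m\le d(\mathbf A)\le k$ in these sums, which proves (5).

**Step 4: Sharpness.** For each explanatory ancestor $W$ of $Y$, let $U_W$ be a fair sign and transmit it to $Y$ along a route, as in Sec. A.3. If $Y$ is the product of these signs, its only Hoeffding term has $d(\mathbf A)=k$. If $Y=U_X$, its only term has $d(\mathbf A)=m$. In both cases $\tau_X=1$. □

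### A.3 Relay Models and the Sign Lemma

Choose finitely many routes, which we call *wires*. Give their exogenous sources finite domains, and make all other exogenous variables constant. Each endogenous variable other than $Y$ holds one coordinate for each wire through it, copied from its predecessor on that wire. Variables on no wire are constant. The outcome is a function $f$ of the values that the wires deliver. This *relay model* is a model on $\mathcal G$, even when wires overlap.

Under the intervention $\mathbf S=\mathbf S(\mathbf u')$ at unit $\mathbf u$, **a wire delivers its source's value in $\mathbf u'$ if it meets $\mathbf S$, and its source's value in $\mathbf u$ otherwise.** A relay model is transparent if every source is uniform and has a wire through an explanatory variable.

**Lemma A.3** (Sign Lemma)**.** *Let $\phi$ satisfy $D_1$ and $D_4$, and let $\mathbf u$ be a unit of a transparent model. If $c_{\mathbf S}(\mathbf u,\mathbf u')\ge0$ for all $\mathbf S,\mathbf u'$, with at least one strict inequality, then $\phi_X(f,\mathbf u)>0$. The same holds with all inequalities reversed.* □

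*Proof.* Call the model $\mathcal M$, and let $\mathcal M'$ have the same equations with $P(\mathbf U)$ replaced by the point mass at $\mathbf u$. The two models have the same function $c$, and both posteriors at $\mathbf e=\mathbf E(\mathbf u)$ equal this point mass.

In $\mathcal M'$, baselines almost surely consist of actual values, so $c=0$ almost surely by consistency. Thus $P_+^{\mathcal M'}=0$, and $D_1$ gives $\phi_X^{\mathcal M'}=0$. In $\mathcal M$, the measure $P_+$ is nonnegative and nonzero, so $D_4$ gives $\phi_X^{\mathcal M}>0$. For the reversed inequalities, exchange the two models in $D_4$. □

### A.4 Proof for Confounded Causes

*Proof of Thm. 4.1.* Let $X$ split $U$. Take a wire $\alpha$ from $U$ through $X$ and a wire $\beta$ from $U$ avoiding $X$. Let $U$ be uniform on $\{0,\dots,K-1\}$, where $K\ge\max(\ell+2,\ell/\delta)$. The relay model is transparent, and its units are the values $r$ of $U$.

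Let $Q=(Q_1,\dots,Q_{K-1})$ be a vector of real polynomials of degree at most $\ell$. Writing $f_Q(a,b)$ for the outcome when $\alpha$ delivers $a$ and $\beta$ delivers $b$, set

$$f_Q(b,b)=0,\qquad f_Q\big((b+j)\bmod K,\ b\big)=Q_j(b)\quad(1\le j\le K-1).$$

The map $Q\mapsto\big(\phi_X^i(f_Q,r)\big)_{i,r}\in\mathbb R^{\ell K}$ is continuous and odd. Its domain has dimension $(\ell+1)(K-1)>\ell K$. By Borsuk–Ulam it vanishes at some $Q\ne0$, and there $X$ is silent for every $\phi^i$.

Unit $r$ has outcome $0$. Giving $X$ its value in unit $r'$ changes the outcome to $f_Q(r',r)$. So $X$ is a but-for cause at $r$ whenever $Q(r)\ne0$. Some $Q_j$ is a nonzero polynomial of degree at most $\ell$, so this fails for at most $\ell\le\delta K$ units. □

### A.5 Proof for Unconfounded Causes

In both parts, take a wire $\alpha$ from $U$ through $W$ and a wire $\beta$ from $U$ avoiding $W$. Write $a$ and $b$ for the values they deliver.

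*Proof of Thm. 4.2(a).*

**Step 1: The family.** Since $U\in\mathbf N(X)$ and $X$ is unconfounded, both wires contain $X$. Let $U$ be uniform on $\{1,2,3\}$, so the relay model is transparent. For $g\in[-1,1]^3$ and $\varepsilon\ge0$, define

$$f_{g,\varepsilon}(a,b)=\begin{cases}\varepsilon a&a=b,\\ g_a+g_b&a\ne b,\end{cases}\qquad F_r(g,\varepsilon)=\phi_X(f_{g,\varepsilon},r).$$

Unit $r$ has outcome $\varepsilon r$, and giving $X$ its value in unit $r'$ changes this to $\varepsilon r'$. So for $\varepsilon>0$, $X$ is a but-for cause at every unit. It remains to find a zero of $F$ with $\varepsilon>0$.

**Step 2: The boundary.** Let $\varepsilon=0$. The second term of (1) is then zero. Hence $c_{\mathbf S}(r,r')=g_r+g_{r'}$ if $r'\ne r$ and $\mathbf S$ meets exactly one wire, and $c_{\mathbf S}(r,r')=0$ otherwise. The coalition $\{W\}$ meets exactly one wire.

Suppose $\|g\|_\infty=1$, and choose $r$ with $|g_r|=1$. Then $g_r(g_r+g_{r'})\ge0$ for both indices $r'\ne r$. We can choose $r$ so that one of these inequalities is strict: if both are equalities, the other two coordinates equal $-g_r$, and we use one of those indices instead. Lem. A.3 now gives $g_rF_r(g,0)>0$.

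Thus the continuous function $\max_r g_rF_r(g,\varepsilon)$ is positive on the boundary of the cube when $\varepsilon=0$. By compactness, the same holds for some $\varepsilon>0$, which we fix.

**Step 3: A zero.** If $F(\cdot,\varepsilon)$ had no zero, then $g\mapsto-F(g,\varepsilon)/\|F(g,\varepsilon)\|_\infty$ would map the cube continuously into its boundary. Brouwer's theorem would give a fixed point on the boundary with $g_rF_r(g,\varepsilon)\le0$ for every $r$. This contradicts Step 2. □

*Proof of Thm. 4.2(b).*

**Step 1: The family.** Since $U\notin\mathbf N(X)$, neither $\alpha$ nor $\beta$ contains $X$, and $U\ne U_X$. Since $W$ is not a bottleneck, there is a third wire $\gamma$ from $U_X$ through $X$ that avoids $W$. Choose $K\ge\max(2,1/\delta)$. Let $U$ be uniform on $\{0,\dots,K-1\}$ and $U_X$ uniform on $\{1,\dots,K+2\}$. The relay model is transparent, with $K(K+2)$ units $(x,r)$, where $x$ is the value of $U_X$ and $r$ that of $U$.

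Let $H$ be the $(K+1)$-dimensional space of real functions on $\{1,\dots,K+2\}$ that sum to zero, and write $|\cdot|$ for Euclidean norms. Our parameters are

$$t=(p,q)\in H^2,\qquad g=(g_1,\dots,g_{K-1})\in H^{K-1},$$

and we put $g_0=0$. When $\gamma$ delivers $x$, the outcome is

$$f_{t,g}(x,a,b)=\begin{cases}p(x)+a\,q(x)&a=b,\\ (|g_a|-|g_b|)_+\,g_a(x)+(|g_b|-|g_a|)_+\,g_b(x)&a\ne b,\end{cases}$$

where $(z)_+=\max(z,0)$. This is continuous and odd in $(t,g)$. Hence so is the vector $F(t,g)\in\mathbb R^{K(K+2)}$ of attributions to $X$ at all units.

**Step 2: No zeros when $t=0$ and $g\ne0$.** Choose $r$ maximizing $|g_r|$, and then $x$ maximizing $g_r(x)$. Note that $r\ne0$. For every $r'\ne r$,

$$f_{0,g}(\cdot,r,r')=f_{0,g}(\cdot,r',r)=(|g_r|-|g_{r'}|)\,g_r(\cdot).$$

Consider the unit $(x,r)$ and a baseline unit $(x',r')$. The variable $X$ lies only on $\gamma$, so $c_{\mathbf S}=0$ whenever $\mathbf S$ meets $\gamma$. Otherwise, $c_{\mathbf S}=f_{0,g}(x,a,b)-f_{0,g}(x',a,b)$ for some $a,b\in\{r,r'\}$. This is zero if $a=b$. If $a\ne b$, it equals

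$$(|g_r|-|g_{r'}|)\,\big(g_r(x)-g_r(x')\big)\ \ge\ 0.$$

A nonzero element of $H$ is nonconstant. So the inequality is strict for $\mathbf S=\{W\}$, $r'=0$, and $x'$ a minimizer of $g_r$. By Lem. A.3, $F(0,g)\ne0$.

**Step 3: A zero with $t\ne0$.** By Step 2 and compactness, there is $\varepsilon>0$ such that $F(t,g)\ne0$ whenever $|t|\le\varepsilon$ and $|g|=1$. The parameter space has dimension

$$(K+1)^2=K(K+2)+1.$$

By Borsuk–Ulam, $F$ has a zero on the sphere $\max(|t|/\varepsilon,|g|)=1$. This zero cannot have $|g|=1$, so it has $|t|=\varepsilon$. There $X$ is silent and $(p,q)\ne0$.

**Step 4: The hidden effect.** Since $(p,q)\ne0$, the vector $p+rq\in H$ vanishes for at most one $r$. For every other $r$, it is a nonconstant function. Giving $X$ the value $x'$ at unit $(x,r)$ produces the outcome $(p+rq)(x')$, so $X$ is a but-for cause at $(x,r)$ for every $x$. These units have probability at least $1-1/K\ge1-\delta$. □

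### A.6 Proofs for Methods That Need Not Be Odd

*Proof of Thm. 5.1.*

**Necessity.** Suppose $W\in\mathbf X$ splits $U\in\mathbf N(X)$. As $X$ is unconfounded, $W\ne X$ and every route from $U$ contains $X$. The route avoiding $W$ shows that $W$ is not a bottleneck, so Thm. 4.2(a) applies.

**Sufficiency.** Define $\psi_X(\mathbf e)=\sum_{\mathbf S}w_{\mathbf S}\,\mathbb E[c_{\mathbf S}+|c_{\mathbf S}|/2\mid\mathbf e]$. By Lem. A.1, it is continuous and satisfies $D_1$, $D_3$, and $D_4$. We show that $\mathbb E\,c_{\mathbf S}=0$ for each $\mathbf S$. By exclusion, we may assume that $\mathbf S$ consists of ancestors of $Y$.

Write $\mathbf s'=\mathbf S(\mathbf u')$, $x'=X(\mathbf u')$, and $\tilde{\mathbf u}=\mathbf u[\mathbf N(X)]$. The units $\tilde{\mathbf u}$ and $\mathbf u'$ agree on the exogenous ancestors of $X$, so $X_{\mathbf s'}(\tilde{\mathbf u})=X_{\mathbf s'}(\mathbf u')=x'$. With $\mathbf A=\mathbf N(X)\setminus\mathbf N(\mathbf S)$, we obtain

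$$Y_{\mathbf s',x'}(\mathbf u)=Y_{\mathbf s',x'}(\tilde{\mathbf u})=Y_{\mathbf s'}(\tilde{\mathbf u})=Y_{\mathbf s'}(\mathbf u[\mathbf A]).$$

The first equality is exclusion, since $X$ is unconfounded. The second is consistency. The third is exclusion again: no member of $\mathbf N(X)\cap\mathbf N(\mathbf S)$ is split by an explanatory variable, so all its routes meet $\mathbf S$.

Exchanging $\mathbf u_{\mathbf A}$ with $\mathbf u'_{\mathbf A}$ preserves the joint law of the two units. It also leaves $\mathbf s'$ unchanged, because $\mathbf A$ contains no ancestor of $\mathbf S$. So the two terms of (1) have the same law, and $\mathbb E\,c_{\mathbf S}=0$. Consequently,

$$\mathbb E\,\psi_X=\tfrac12\sum_{\mathbf S}w_{\mathbf S}\,\mathbb E|c_{\mathbf S}|\ \ge\ \frac{\mathbb E|c_\varnothing|}{2n},$$

and $\psi$ audits $X$. □

*Proof of Cor. 5.2.* If all the paths are unique, each exogenous variable has at most one route. No variable is then confounded, and $L_3$ SVs audit every member of $\mathbf X$ by Thm. 3.1.

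Otherwise, some variable has two directed paths to $Y$. Following its parents, we reach a variable $X$ with two such paths and no endogenous parent. Then $\mathbf N(X)=\{U_X\}$, so $X$ is unconfounded. In an acyclic graph, a directed path is determined by its vertex set. Some explanatory variable therefore lies on exactly one of the two paths and splits $U_X$, and Thm. 5.1 applies.

Finally, an EVA satisfying $D_2$ audits every variable. The diagram $X\to W\to Y$, $X\to Y$ therefore rules out a continuous EVA satisfying $D_{1:4}$. □

## B Extended Related Work

**Vanishing Attributions.** The closest work is that of Bhattacharjee et al. [6], who ask whether a feature with zero aggregate SHAP value can be discarded. They treat interventional SHAP and KernelSHAP for a deterministic predictor, where changing one feature does not affect the others. Their remedy is to evaluate attributions on the product of the marginal supports. This remedy does not extend to $L_3$ SVs: with Gaussian noise, the linear cancellation of [1, Ex. A.13] occurs at every unit of a full-support model. Our constructions borrow from [4–6] the idea of choosing outcomes at inputs that never occur. What is new is that they defeat every regular method, and that a matching guarantee holds on all the remaining diagrams.

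**Variance Decompositions.** For independent features, it is known that Shapley values divide each Hoeffding term equally among its members [12, 13], and [6] gives a quantitative guarantee in that setting. Eq. (3) is a counterfactual form of Jansen's formula for the total Sobol index [14], which Gao and Zhao [15] extend to causal diagrams by redrawing exogenous noise. Thm. 3.1 builds on these ideas. It shows that they apply to $L_3$ SVs under the bottleneck criterion, although those values intervene on endogenous variables and condition on partial evidence.

**Impossibility Results.** The theorem of [1] concerns methods that lack counterfactual information, whereas ours allow the full SCM. Bilodeau et al. [8] treat complete and linear methods at a given input. Fokkema et al. [9] show that continuity conflicts with sensitivity to recourse. The use of the Borsuk–Ulam theorem to defeat finitely many continuous measurements is classical in approximation theory [16], and Thm. 4.1 adapts it. Thm. 4.2 needs the additional boundary argument, since the zero that the theorem produces must have a nonzero but-for effect.
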